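# Regression Clustering with Arbitrary Partitions: The Prior on Models Must Depend on the Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study product partition models for normal regression with a common variance and intrinsic priors, when the true partition may depend in any way on the regressors. Our first finding is that every prior on partitions that ignores the design is inconsistent. For two parallel lines with membership correlated with the regressor, and any bound on the number of clusters, the posterior gives some large cluster a wrong slope. On suitable designs the Ewens-Pitman and hierarchical uniform priors also turn two clusters into arbitrarily many. We then construct a *least favorable prior*, which depends only on the design matrix. With $k=o(n)$ regressors it recovers any fixed number of clusters, uniformly over designs and true partitions, provided that the signal-to-noise ratio is bounded and that fewer regressions miss the means by a fixed margin. For large, distinct clusters and a design that is not concentrated near a hyperplane, it recovers the coefficients at rate $\{k\log(en/k)/n\}^{1/2}$. Up to the logarithm, this is the optimal rate when the partition is known. For fixed $k$ and bounded regular designs, a closed-form *stratified hierarchical uniform prior* is also consistent.

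**Keywords:** Bayesian model selection, Clusterwise regression, Consistency, Incidental parameters, Intrinsic priors, Product partition models

## 1 Introduction

Consider independent observations
$$y_i=x_i^\top\beta_{r_i}+\sigma\varepsilon_i,\qquad \varepsilon_i\sim N(0,1),\qquad i=1,\dots,n, \tag{1}$$
where the $x_i\in\mathbb R^k$ are known and the label $r_i$ says which of an unknown number of regressions produced $y_i$. Each partition $r=(r_1,\dots,r_n)$ is a linear model, so clustering can be treated as model selection. Casella, Moreno and Girón (2014), hereafter CMG, took this view and asked which priors on the models give a consistent procedure.

Their results for the full model space concern samples with one cluster or with no regressors. They left the general case open, expecting it to require severe restrictions on the design. In that case the partition is a parameter, and nothing prevents it from being aligned with the regressors. For example, one group of subjects may tend to receive higher doses than another.

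When clusters overlap, individual labels cannot be recovered. One can still hope to learn the number of clusters, their regressions and their sizes. We ask whether some prior on partitions achieves this *whatever the true partition is*.

### 1.1 Background

The Bayesian theory for the number of clusters mostly concerns independent samples from a mixture; see Miller and Harrison (2014), Guha et al. (2021), Ascolani et al. (2023) and Ascolani (2026). In regression, this corresponds to labels that are independent of the regressors. Hennig (2000) isolated that assumption and studied identifiability with and without it.

It is known that the assumption can do harm. It resembles the use of random effects that are in fact correlated with the regressors (Mundlak 1978), and it has motivated many covariate-dependent priors (Müller et al. 2011; Wade et al. 2023). Consistency results for such priors assume regular membership probabilities, which are continuous in Pati et al. (2013) and of softmax form in Bariletto et al. (2026). Huang and Yao (2012) give a frequentist treatment of smooth membership probabilities.

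The closest work that allows arbitrary labels is also frequentist. Adjusted least squares consistently fits a union of hyperplanes in fixed dimension, by a theorem of Shklyar described in Usevich and Markovsky (2016). We know of no earlier result that excludes all design-free priors, or that gives posterior consistency over all partitions.

Our construction borrows three ideas. The first is to define a prior by an extremal or fixed-point problem (Grünwald and Dawid 2004; Müller and Norets 2016); Chamberlain and Moreira (2009) obtain a least favorable prior for incidental parameters in a linear panel model. The second is to compare distributions on a Vapnik-Chervonenkis class (Yatracos 1985). The third is to deconvolve a nonnegative function that vanishes on the components, as in adjusted least squares and in Wu and Yang (2020).

### 1.2 An Example

Let the dose $t_i$ be uniform on $[-1,1]$, and let
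$$y_i=\operatorname{sgn}(t_i)+\varepsilon_i .$$
This is model (1) with two horizontal lines. Dose has no effect within either group.

Informally, a prior that ignores the doses can allocate an observation between two horizontal lines only by its response. The clusters so formed mix the two groups, and within each of them dose and response remain correlated. The posterior then tilts the lines to absorb this correlation.

Theorem 1 shows that a spurious dose effect appears under every such prior, as long as the number of clusters stays bounded. Theorem 5 shows that, with the same Bayes factors and a different prior on partitions, the posterior finds two clusters with slopes of order at most $(\log n/n)^{1/2}$.

### 1.3 Summary

Section 2 sets out the models and their posterior probabilities, and Section 3 defines the priors on partitions. Section 4 contains the inconsistency and consistency theorems, and Section 5 discusses their scope. Proofs are collected in the appendix.

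## 2 Partitions, Intrinsic Priors and Posterior Probabilities

Let $X$ be the $n\times k$ design matrix, of rank $k\le n-3$, and put
$$\kappa=k\log(en/k),\qquad \|b\|_X=\|Xb\|/\sqrt n .$$
Then $\kappa\ge1+\log n$, and $\kappa=o(n)$ if and only if $k=o(n)$.

Write $K(r)$ for the number of clusters of a partition $r$, and $\mathfrak R_p$ for the class of partitions with $p$ clusters. All values $1\le p\le n$ are allowed. The mean vectors $\mu=(x_i^\top\beta_{r_i})_i$ form a linear space $V_r$, whose dimension $D_r$ lies between $k$ and $kK(r)$. Let $H_r$ be the projection onto $V_r$, let $H$ be the projection onto the columns of $X$, and set
$$RSS_r=\|(I-H_r)y\|^2,\qquad RSS=\|(I-H)y\|^2,\qquad R_r=RSS_r/RSS .$$
A parameter is $\theta=(r,\beta_1,\dots,\beta_{K(r)},\sigma)$, and $P_\theta=N_n(\mu,\sigma^2I)$.

The intrinsic prior of CMG under $r$ can be written as follows. Give $(\beta,\tau)$ the measure $d\beta\,d\tau/\tau$, let $s$ be standard half-Cauchy, and put
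$$\sigma=\tau s,\qquad \mu=X\beta+\tau\eta,\qquad \eta\mid s\sim N_n\Big(0,\frac{n(1+s^2)}{D_r+1}H_r\Big). \tag{2}$$
We use (2) also when the design of a cluster is rank deficient, taking the coefficients of minimal norm. As in Theorem 1 of CMG, the Bayes factor against one cluster is
$$B_r=\frac2\pi\int_0^{\pi/2}\frac{(1+g_\varphi)^{(n-D_r)/2}}{(1+g_\varphi R_r)^{(n-k)/2}}\,d\varphi,\qquad g_\varphi=\frac{n}{(D_r+1)\sin^2\varphi}, \tag{3}$$
where $s=\tan\varphi$.

Given a prior $\pi$ on partitions, the posterior $\Pi(\cdot\mid y)$ selects $r$ with probability proportional to $\pi(r)B_r$, and then draws the remaining parameters within that model. We denote a posterior draw by $\tilde\theta$, and its number of clusters by $\tilde K$.

The impropriety of (2) can be removed by a standard invariance argument (see Berger et al. 1998). Let $u=(I-H)y/\|(I-H)y\|$, and let $du$ be the uniform probability on the unit sphere of the range of $I-H$. Let $P_r$, with expectation $E_r$, be the proper joint law of $(\theta,y)$ obtained by fixing $\beta=0$ and $\tau=1$ in (2). Call a function $G(\mu,\sigma,y)$ *invariant* if it is unchanged by the maps $(\mu,\sigma,y)\mapsto(a\mu+Xb,a\sigma,ay+Xb)$ with $a>0$.

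**Lemma 1.** *The Bayes factor $B_r$ is the density of $u$ under $P_r$. For invariant $G\ge0$, the posterior expectation $E(G\mid y,r)$ equals $E_r(G\mid u)$.*

*Proof.* Let $\Gamma_r$ be the law of $\omega=(\eta,s)$, and let $f_\omega$ be the $N_n(\eta,s^2I)$ density. Change variables from $(\beta,\tau)$ to $(b,t)$ through $(y-X\beta)/\tau=Xb+tu$. The integral of $G$ times the likelihood with respect to (2) becomes
$$RSS^{(k-n)/2}\int G(\omega,Xb+tu)\,f_\omega(Xb+tu)\,t^{n-k-1}\,db\,dt\,\Gamma_r(d\omega).$$
By polar coordinates, this integral is a constant times $E_r(G\mid u)$ times the density of $u$ under $P_r$. The constant does not depend on $r$, and $u$ is uniform under the one-cluster model. □

## 3 Priors on the Partitions

### 3.1 Design-Free Priors

A prior is *design-free* if it depends on $n$ but not on the entries of $X$. It is *exchangeable* if $\pi(r)$ depends on $r$ only through the cluster sizes. The uniform, Ewens-Pitman, Jensen-Liu and hierarchical uniform (HUP) priors considered by CMG are all design-free. So are Pitman-Yor priors and mixtures of finite mixtures, with or without hyperpriors.

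### 3.2 The Least Favorable Prior (LFP)

Our priors have the form
$$\pi(r)\propto\rho(r)\exp\{-\Lambda K(r)^2\}, \tag{4}$$
where the weights $\rho\ge0$ have total mass at most one. The main task is to choose $\rho$.

For $C\subset\mathbb R^{k+1}$, let $F_y(C)$ be the fraction of the points $(x_i,y_i)$ that lie in $C$, and let $F_\theta(C)=E_\theta F_y(C)$. Let $\|\cdot\|_q$ be the supremum norm over intersections of at most $3q$ closed half-spaces. Define
$$d_q(\theta,\tilde\theta)=\|F_\theta-F_{\tilde\theta}\|_q,\qquad S_q(\theta,y)=\tfrac n2\|F_y-F_\theta\|_q^2 .$$
The lack-of-fit statistic $S_q$ is invariant. Lemma 3 in the appendix gives an absolute constant $C_1$ such that $E_\theta e^{S_q}\le e^{C_1q\kappa}$ for every $\theta$. Put
$$m_q(u)=\sum_{r\in\mathfrak R_q}\rho(r)B_r,\qquad M_q(u)=\sum_{\text{all }r}\rho(r)B_r\,E(e^{S_q}\mid y,r).$$
Both are linear in $\rho$, and by Lemma 1
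$$\int m_q\,du\le1,\qquad \int M_q\,du\le e^{C_1q\kappa}. \tag{5}$$
The ratio $M_q/m_q$ is large when the evidence favors another number of clusters, or parameters that fit the data badly.

The *least favorable weights* are any maximizer of
$$\Psi(\rho)=\sum_{q=1}^n2^{-q}e^{-C_1q\kappa/2}\int\sqrt{m_qM_q}\;du \tag{6}$$
over probability vectors $\rho\ge\frac12\pi^{HUP}$. The functional $\Psi$ is continuous and concave, so a maximizer exists, and $\Psi\le1$ by (5). The LFP is (4) with these weights and $\Lambda=C\kappa$, for a sufficiently large absolute constant $C$. It is determined by $X$ alone.

### 3.3 The Stratified Hierarchical Uniform Prior (SHUP)

Divide the observations into $J$ strata according to their regressors. Given $p$, make all vectors of $p$ label counts equally likely in each stratum, and then make all allocations with those counts equally likely. This imitates the HUP within each stratum.

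If stratum $a$ has $n_a$ observations, of which $n_{aj}$ belong to cluster $j$, the weights are
$$\rho(r)=2^{-p}\,p!\prod_{a=1}^J\frac{(p-1)!\,\prod_{j=1}^p n_{aj}!}{(n_a+p-1)!},\qquad r\in\mathfrak R_p . \tag{7}$$
The factor $p!$ counts the labelings of $r$, so the total mass is at most one. The SHUP is (4) with these weights.

### 3.4 Comparisons

The two constructions share the following property. Say that $\rho$ is *$A$-balanced at* $r\in\mathfrak R_q$ if
$$E_r\sqrt{M_q/m_q}\le e^{qA}.$$
A class $\mathfrak R_q$ with fixed $q\ge2$ has exponentially many members, so most of them must have exponentially small weight. Balance takes the place of the usual lower bound on the prior probability of the true model.

**Lemma 2.** *There is an absolute constant $C$ for which the following hold.*

(a) *For every design, the least favorable weights are $C\kappa$-balanced at every partition.*

(b) *If the rows of $X$ are constant within strata, the weights (7) are $CJ\log(en/J)$-balanced at every partition. If they are restricted to a set of partitions that is invariant under permutations within strata, the same holds at every partition in that set.*

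*Proof.* See Appendix A.2. □

## 4 The Effect of the Design on Consistency

### 4.1 Inconsistency of Design-Free Priors

In this subsection $x_i=(1,t_i)^\top$. The first theorem does not require the prior to be exchangeable, or its versions for different $n$ to be related.

**Theorem 1.** *Let $(t_i,z_i)$ be independent and identically distributed, with $|t_i|\le1$, with $z_i$ taking each of the values $1,2$ with positive probability, and with $E(t\mid z=1)\ne E(t\mid z=2)$. Let*
$$y_i=a_{z_i}+bt_i+\sigma\varepsilon_i,\qquad a_1\ne a_2,$$
*where the errors are independent of the $(t_i,z_i)$. For every $T$ there is $\delta>0$ such that, for every sequence of design-free priors,*
$$\Pi\big(\tilde K\le T,\text{ and every cluster of size at least }\delta n\text{ has slope within }\delta\text{ of }b\ \big|\ y\big)\to0$$
*in probability.*

*Proof.* See Appendix A.3. □

Even a design-free prior that is told the true number of clusters and their limiting proportions is therefore inconsistent. The usual priors can also miss the number of clusters by any amount.

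**Theorem 2.** *For every $T\ge2$ there are an integer $L>T$, a value $\sigma>0$ and, for $n$ a multiple of $L^2$, a design and a true partition into two clusters with means $0$ and $1$, with the following property. For every sequence of exchangeable priors that gives probability $e^{-o(n)}$ to the partitions with $L$ clusters of equal size,*
$$\Pi(\tilde K\le T\mid y)\to0\quad\text{in probability.}$$
*The true proportions are $1/L$ and $1-1/L$. The $t_i$ are bounded, and their empirical distribution converges to a distribution with a density.*

*Proof.* See Appendix A.4. □

The Ewens-Pitman prior and the HUP give this set of partitions a polynomially small probability, so the theorem applies to both.

### 4.2 Consistency for Every Partition

From now on the true parameter $\theta$ has $q$ clusters and satisfies
$$\|(I-H)\mu\|^2\le n\sigma^2\log(en/k). \tag{8}$$
When $k=o(n)$, this holds eventually for any bounded signal-to-noise ratio. We first give a finite-sample bound that needs no further condition on the design.

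**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Assume (8), let $\rho$ be $A$-balanced at the true partition, and use the prior (4) with $\Lambda\ge C_0(A+\kappa)$. Then, with $P_\theta$-probability at least $1-2e^{-q\Lambda/8}$,*
$$\Pi\Big(\tilde K\le q\ \text{ and }\ d_q(\theta,\tilde\theta)\le5q\sqrt{\Lambda/n}\ \Big|\ y\Big)\ge1-2e^{-q\Lambda}.$$

*Proof.* See Appendix A.5. □

To translate $d_q$ into statements about clusters, define
$$\Delta(b_1,\dots,b_p)=\frac1n\sum_{i=1}^n\min_{j\le p}\Big(\frac{|\mu_i-x_i^\top b_j|}{\sigma}\wedge1\Big).$$
The *margin* of $\theta$ is the infimum of $\Delta$ over all choices of $q-1$ vectors, with the value one if $q=1$. It measures how far the means are from being explained by fewer regressions.

The coefficients themselves require an identifiability condition. We call $(X,\theta)$ *$(\alpha,\lambda)$-regular*, where $\alpha,\lambda\in(0,1]$, if

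(i) every true cluster has at least $\alpha n$ members;

(ii) $\|\beta_j-\beta_l\|_X\ge\lambda\sigma$ for $j\ne l$;

(iii) for every $b$, the inequality $|x_i^\top b|\ge\lambda\|b\|_X$ fails for at most $\alpha n/(4q)$ indices.

Condition (iii) is a quantitative version of the hyperplane conditions of Hennig (2000). Regularity restricts the partition only through its cluster sizes, and it allows heavy overlap. Finally, let $n_j$ be the size of cluster $j$, and let $N(\xi)$ be the number of indices $i$ with $|x_i^\top(\beta_j-\beta_l)|<\xi\sigma$ for some $j\ne l$.

**Theorem 4.** *Let $\theta$ have $q$ clusters, let $\tilde\theta$ be any parameter with $\tilde K\le q$, and put $d=d_q(\theta,\tilde\theta)$.*

(a) *There are $c,C>0$, depending only on $q$, such that $d\le c$ implies*
$$|\tilde\sigma/\sigma-1|\le Cd^{1/q},\qquad \Delta(\tilde\beta_1,\dots,\tilde\beta_{\tilde K})\le Cd^{1/(2q^2)} .$$

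(b) *If $(X,\theta)$ is $(\alpha,\lambda)$-regular, there are $c,C>0$, depending only on $q,\alpha,\lambda$, such that $d\le c$ implies $\tilde K=q$ and, after relabeling,*
$$\max_j\|\tilde\beta_j-\beta_j\|_X/\sigma+|\tilde\sigma/\sigma-1|\le Cd .$$
*Moreover, $\max_j|\tilde n_j-n_j|\le C_\xi\,nd+N(\xi)$ for every $\xi\in(0,1)$, where $C_\xi$ depends also on $\xi$.*

*Proof.* See Appendix A.6. □

Together these give the main result.

**Theorem 5.** *Use the LFP. Fix $q$, and let $n\to\infty$ with $k=o(n)$, along any sequence of designs and of true parameters with $q$ clusters satisfying (8). In each case below, the stated event has posterior probability tending to one in probability.*

(a) *If the margin is bounded away from zero, then $\tilde K=q$.*

(b) *If $(X,\theta)$ is $(\alpha,\lambda)$-regular for fixed $\alpha,\lambda$, then $\tilde K=q$ and, after relabeling,*
$$\max_j\frac{\|\tilde\beta_j-\beta_j\|_X}{\sigma}+\Big|\frac{\tilde\sigma}{\sigma}-1\Big|\le C(q,\alpha,\lambda)\sqrt{\frac{k\log(en/k)}{n}} .$$

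(c) *If, in addition to the assumptions of (b), $\lim_{\xi\to0}\limsup_nN(\xi)/n=0$, then $\max_j|\tilde n_j-n_j|\le\epsilon n$ for any fixed $\epsilon>0$.*

*If $X$ has $J=o(n)$ distinct rows, the same holds for the SHUP with one stratum for each distinct row and $\Lambda=CJ\log(en/J)$, with $J$ replacing $k$ in the rate.*

*Proof.* By Lemma 2 and Theorem 3, the posterior concentrates on $\tilde K\le q$ and $d_q\le5q\sqrt{\Lambda/n}$, which tends to zero. If $\tilde K<q$, then $\Delta(\tilde\beta_1,\dots,\tilde\beta_{\tilde K})$ is at least the margin, and this contradicts Theorem 4(a) for large $n$. Parts (b) and (c) follow from Theorem 4(b). For the SHUP, note that $J\ge k$. □

**Remark 1.** The sequences in Theorem 5 are arbitrary, so the convergence is uniform over the true partition. The partition may be chosen by an adversary who knows the design, the coefficients and the prior.

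**Remark 2.** If the partition and $\sigma$ were revealed, each $\beta_j$ would be the coefficient of a normal linear model with information at most $X^\top X/\sigma^2$. Its local minimax error in $\|\cdot\|_X$ would be at least of order $\sigma\sqrt{k/n}$. The rate for the coefficients in (b) is thus optimal up to $\sqrt{\log(en/k)}$, and $k=o(n)$ is necessary for estimating them consistently.

**Remark 3.** For bounded $t_i$ whose empirical distribution converges to a continuous one, (iii) holds eventually for some $\lambda>0$. The examples of Section 1.2 and Theorem 2 are therefore regular, and the failures there are due to the prior alone.

For a fixed number of continuous regressors, a closed-form prior suffices, although the rate we obtain is slower.

**Theorem 6.** *Fix $k$, $q$, the $\beta_j$ and $\sigma$. Suppose that the rows of $X$ lie in a fixed bounded set, that $X^\top X\succeq\lambda nI$, and that $(X,\theta)$ is $(\alpha,\lambda)$-regular for fixed $\alpha,\lambda$. Form strata from a grid of cubes of side $\zeta=n^{-1/(k+1)}$, and let $\bar x_i$ be the mean of the rows in the stratum of $i$. Use the SHUP with $\Lambda=n\zeta\log^2n$, restricted to partitions in which every cluster satisfies $\sum_i\bar x_i\bar x_i^\top\succeq(n/\log n)I$. Then there is $C$ such that, for every sequence of true partitions meeting these assumptions,*
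$$\Pi\Big(\tilde K=q\text{ and, after relabeling, }\max_j\|\tilde\beta_j-\beta_j\|\le C\sqrt\zeta\,\log n\ \Big|\ y\Big)\to1$$
*in probability.*

*Proof.* See Appendix A.7. □

## 5 Discussion

CMG argued that the prior on models is the decisive part of Bayesian clustering. In regression this holds in a strong form. With the Bayes factors held fixed, every design-free prior fails on two parallel lines, while a suitable design-dependent prior nearly attains the rate available when the partition is known. We add four comments.

1. Exchangeability over partitions is a substantive assumption once there are regressors, because it says that membership is unrelated to them. Checking consistency with one cluster, or without regressors, cannot reveal its effect.

2. The proof of Theorem 3 uses the intrinsic priors only through Lemma 1 and the local mass bound in Lemma 4. The construction can be repeated for other priors on the coefficients that have these two properties.

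3. The LFP solves a convex problem with one variable for each partition, and we do not claim that it can be computed efficiently. The SHUP has a closed form, so its ratios can be used directly in a stochastic search.

4. We have assumed normal errors with a common variance. We do not know whether the logarithm in Theorem 5 can be removed. Theorem 1 concerns the regressions, and it leaves open whether some design-free prior outside the class of Theorem 2 could always find the *number* of clusters.

## Appendix A Technical Details

The positive constants $c$ and $C$ may change from line to line. In A.1, A.2 and A.5 they are absolute.

### A.1 Preliminary Lemmas

**Lemma 3.** *For all $\theta$ and $q$, $E_\theta e^{S_q(\theta,y)}\le e^{C_1q\kappa}$.*

*Proof.* We use three standard inequalities, for which see Devroye and Lugosi (2001). Half-spaces in $\mathbb R^{k+1}$ have Vapnik-Chervonenkis dimension $k+2$. By Sauer's lemma, our sets pick out at most $\mathcal N=\{en/(k+2)\}^{3q(k+2)}\le e^{9q\kappa}$ subsets of any $n$ points.

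Let $W=\|F_y-F_\theta\|_q$. Symmetrization, which needs only independence, gives $n(EW)^2\le8\log(2\mathcal N)$. The bounded differences inequality gives $P(W>EW+t)\le e^{-2nt^2}$. Hence
$$Ee^{nW^2/2}\le e^{n(EW)^2}\,Ee^{n(W-EW)_+^2}\le2(2\mathcal N)^8. \qquad\square$$

**Lemma 4.** *If $\theta$ has partition $r\in\mathfrak R_q$ and satisfies (8), then $E_\theta\sqrt G\le e^{Cq\kappa}\sqrt{E_rG}$ for every function $G(u)\ge0$.*

*Proof.* By invariance we may take $\sigma=1$ and $H\mu=0$. Let $f$ be the density of $P_\theta$, and put $f_r=\int f_\omega\,d\Gamma_r$. By the Cauchy-Schwarz inequality, it suffices to show that $\int f^2/f_r\le e^{Cq\kappa}$.

Write $D=D_r$, and let $\mathcal B$ be the set where $1\le s\le1+n^{-1/2}$ and $\|\eta-\mu\|^2\le D$. On $\mathcal B$,
$$\int\frac{f^2}{f_\omega}=\Big(1+\frac{(s^2-1)^2}{2s^2-1}\Big)^{n/2}\exp\Big(\frac{\|\eta-\mu\|^2}{2s^2-1}\Big)\le e^{5+D}.$$
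Since $1/f_r\le\Gamma_r(\mathcal B)^{-2}\int_{\mathcal B}f_\omega^{-1}\,d\Gamma_r$, we get $\int f^2/f_r\le e^{5+D}/\Gamma_r(\mathcal B)$.

The interval for $s$ has probability at least $c/\sqrt n$. Given such an $s$, the vector $\eta$ is spherical normal in $V_r$, with variance between $2n/(D+1)$ and $5n/(D+1)$. The ball for $\eta$ has volume at least one, and $\|\eta\|^2\le4n\log(en/k)$ on it. As $k\le D\le qk$,
$$\Gamma_r(\mathcal B)\ge cn^{-1/2}(10\pi n/k)^{-qk/2}e^{-(D+1)\log(en/k)}\ge e^{-Cq\kappa}.\qquad\square$$

**Lemma 5.** *Put $\nu=(n-k)/2$.*

(a) *We have $B_r\le R_r^{-\nu}$ and $|\partial\log B_r/\partial\log R_r|\le\nu$. For every positive $R\ge R_r$,*
$$B_r\ge\tfrac12(1+n)^{-D_r/2}e^{-(D_r+1)/(2R)}R^{-\nu}.$$

(b) *The posterior within model $r$ satisfies*
$$E(\|\tilde\mu-H_ry\|^2\mid y,r)\le RSS\,\Big\{\frac{(D_r+1)^2}{n^2}+\frac{D_r}{n-k-2}\Big\}.$$

*Proof.* The integrand in (3) is $(1+g_\varphi)^{-(D_r-k)/2}\{(1+g_\varphi)/(1+g_\varphi R_r)\}^\nu$. This gives the first two claims. For the lower bound, keep only $\varphi\ge\pi/4$, where $n/(D_r+1)\le g_\varphi\le n$, and use $(1+g)/(1+gR)\ge R^{-1}e^{-1/(gR)}$.

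For (b), given $(s,\sigma)$ the posterior of $\mu$ is normal, with mean $H_ry-(1+g_\varphi)^{-1}(H_r-H)y$ and covariance at most $\sigma^2H_r$. Given $s$, the posterior of $\sigma^2$ is the law of $Q/\chi^2_{n-k}$, where $Q=RSS_r+(RSS-RSS_r)/(1+g_\varphi)\le RSS$. □

### A.2 Proof of Lemma 2

**Least Favorable Prior.** Let $\rho$ maximize (6), let $r\in\mathfrak R_q$, and let $e_r$ be the unit mass at $r$. For $t>0$, the vector $(\rho+te_r+t\pi^{HUP})/(1+2t)$ is feasible. The functional $\Psi$ is increasing and homogeneous of degree one, so $\Psi(\rho+te_r)\le(1+2t)\Psi(\rho)$. Keeping only the increase in $m_q$, we obtain
$$2^{-q}e^{-C_1q\kappa/2}\int\frac{\sqrt{m_q+tB_r}-\sqrt{m_q}}{t}\,\sqrt{M_q}\,du\le2\Psi(\rho)\le2 .$$
Let $t\downarrow0$. Fatou's lemma and Lemma 1 give
$$E_r\sqrt{M_q/m_q}\le2^{q+2}e^{C_1q\kappa/2}\le e^{Cq\kappa}.$$

**Stratified Prior.** Permutations within strata preserve $X$, $\rho$ and $du$. Applied to both $\theta$ and $y$, they also preserve $S_q$. Hence $m_q$ and $M_q$ are unchanged by such permutations of $u$, and $E_r(M_q/m_q)$ is constant on the orbit $O$ of $r$. Since $\sum_{r'\in O}\rho(r')B_{r'}\le m_q$, it follows from (5) that
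$$\rho(O)\,E_r(M_q/m_q)\le\int M_q\,du\le e^{C_1q\kappa}.$$

Every label vector with the same counts $n_{aj}$ as $r$ defines a partition in $O$, and each partition arises at most $q!$ times. Therefore
$$\rho(O)\ge2^{-q}\prod_a\binom{n_a+q-1}{q-1}^{-1}\ge2^{-q}\prod_a(n_a+1)^{-q}\ge2^{-q}(1+n/J)^{-qJ}.$$
The result follows from Jensen's inequality and $\kappa\le J\log(en/J)$. □

### A.3 Proof of Theorem 1

By equivariance we may take $b=0$. Then $t_i$ and $y_i$ are independent given $z_i$. Thus $e(y_i)=E(t_i\mid y_i)$ is a nonconstant affine function of $P(z_i=1\mid y_i)$, and so is continuous and strictly monotone in $y_i$. Changing the sign of $t$ if necessary, we take it to be increasing.

All partitions below have at most $T$ clusters. We may assume that they have positive total prior mass. Let $Q_r$ be the projection onto vectors that are constant on clusters, and put
$$W_r=\|(I-Q_r)y\|^2,\qquad G_r=\|(H_r-Q_r)y\|^2=W_r-RSS_r .$$

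*Step 1.* There are constants $c_1,c_2>0$ such that, with probability tending to one, $\|y\|^2\le c_2n$ and, for every $r$,
$$W_r\ge c_1n,\qquad \sum_ie(y_i)\{(I-Q_r)y\}_i\ge c_1n . \tag{9}$$
Indeed, the last sum equals
$$\sum_j\frac1{2n_j}\sum_{i,i'\text{ in cluster }j}\{e(y_i)-e(y_{i'})\}(y_i-y_{i'}),$$
and all its terms are nonnegative. Each interval $[2l,2l+1]$, $0\le l\le T$, contains at least $cn$ responses, and hence at least $cn/T$ from a single cluster. The same cluster must serve for two of the intervals. The pairs formed from these two intervals give the bound. Replacing $e$ by the identity gives the bound for $W_r$.

*Step 2.* Define a probability on partitions by $\pi^*(r)\propto\pi(r)W_r^{-\nu}$. Because the prior is design-free, $\pi^*$ is a function of $y$ alone.

Given $y$, the $t_i$ are independent. On the event of Step 1, $t^\top(I-Q_r)y$ has conditional mean at least $c_1n$ and conditional variance at most $c_2n$. It is therefore below $c_1n/2$ with conditional probability $O(1/n)$, uniformly in $r$. By Fubini's theorem and Markov's inequality, the set
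$$\mathcal G=\{r:t^\top(I-Q_r)y\ge c_1n/2\}$$
satisfies $\pi^*(\mathcal G)\ge1/2$ with probability tending to one.

Since $t\in V_r$, we have $t^\top(I-Q_r)y=t^\top(H_r-Q_r)y\le\sqrt{nG_r}$. Hence $RSS_r\le(1-2\gamma)W_r$ on $\mathcal G$, where $2\gamma=\min\{c_1^2/(4c_2),1/2\}$.

*Step 3.* By Lemma 5(a), on $\mathcal G$ we have $B_r\ge n^{-C}(RSS/W_r)^\nu(1-2\gamma)^{-\nu}$. If instead $G_r\le\gamma c_1n$, then $B_r\le(RSS/W_r)^\nu(1-\gamma)^{-\nu}$. Consequently
$$\Pi(\tilde K\le T,\ G_{\tilde r}\le\gamma c_1n\mid y)\le2n^C\Big(\frac{1-2\gamma}{1-\gamma}\Big)^{\nu}\to0 . \tag{10}$$

*Step 4.* Consider the event in the theorem. By Lemma 5(b), we may also assume $\|\tilde\mu-H_{\tilde r}y\|\le\delta\sqrt n$, at the cost of vanishing posterior probability.

The quantity $G_{\tilde r}$ is a sum over clusters. Those of size at least $\delta n$ have slopes at most $\delta$ in absolute value, so by the triangle inequality they contribute at most $4\delta^2n$. The others contribute at most the sum of the $\lceil T\delta n\rceil$ largest $y_i^2$. Since $Ey_1^2<\infty$, for small $\delta$ the total is below $\gamma c_1n$ with probability tending to one. Now apply (10). □

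### A.4 Proof of Theorem 2

Choose $L$ with $L-T>2T\log L$, and put $a=L^2-L$ and $b=L-T$. Since $a/b\ge L$,
$$I_0:=-\log\max_{0\le s\le1}s^a(1-s)^b=a\log\Big(1+\frac ba\Big)+b\log\Big(1+\frac ab\Big)\ge\frac b2+b\log L>L\log L .$$

Let $n=L^2m$, and let $\sigma<1/10$ be chosen at the end. Group $0$ has $am$ observations with mean $1$ and with $t_i$ equally spaced in $[0,\sigma^2]$. For $1\le l\le L$, group $l$ has $m$ observations with mean $0$ and with $t_i$ equally spaced in $[l,l+\sigma^2]$.

We work on the event $\sqrt n/2\le\|\varepsilon\|\le2\sqrt n$, and put $Z=\{RSS/(\sigma^2\|\varepsilon\|^2)\}^\nu$.

**Partitions with $L$ clusters.** Consider the partitions whose $l$th cluster consists of group $l$ and $(L-1)m$ members of group $0$. By Stirling's formula, they make up a fraction $L^{-Lm}e^{o(n)}$ of the partitions with $L$ equal clusters. The line $1-t/l$ is within $\sigma^2$ of every mean in cluster $l$, so $\sqrt{RSS_r}\le(1+2\sigma)\sigma\|\varepsilon\|$. By Lemma 5(a),
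$$\sum_r\pi(r)B_r\ge Z\exp\{-mL\log L-2\sigma n-o(n)\}. \tag{11}$$

**Partitions with at most $T$ clusters.** Call such a partition *compatible* if $\|(I-H_r)\mu\|\le6\sigma\sqrt n$. An incompatible partition has $\sqrt{RSS_r}\ge2\sigma\|\varepsilon\|$, and hence $B_r\le2^{2-n}Z$. These partitions are negligible compared with (11), because $(\log L)/L+2\sigma<\log2$.

For compatible $r$, choose a space of dimension $D=2T+2$ containing $V_r$ and $\mu$. Let $U_r$ be the fraction of $\|\varepsilon\|^2$ orthogonal to that space. Then $B_r\le ZU_r^{-\nu}$, and $U_r$ has a beta density bounded by $n^Cx^{(n-D)/2-1}$.

A union bound over at most $T^n$ partitions shows that all the $U_r$ exceed $(2T)^{-2}$ with probability tending to one. Also $E\{U_r^{-\nu};\,U_r>(2T)^{-2}\}\le n^C$. By Markov's inequality, with probability tending to one,
$$\sum_{r\text{ compatible}}\pi(r)B_r\le n^CZ\,\pi(\text{compatible}). \tag{12}$$

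**The prior probability of compatibility.** Put $\gamma=1/(4L+7)$, and call observation $i$ *well fitted* if $|\mu_i-(H_r\mu)_i|\le\gamma$. In a compatible partition, all but $\xi n$ observations are well fitted, where $\xi=36\sigma^2/\gamma^2$.

Call a cluster *anchored* if it contains a well fitted member of group $0$. An anchored cluster has well fitted members in at most one other group. Otherwise its line would have absolute slope at most $4\gamma$, and its height over group $0$ would be at most $\gamma+4\gamma(L+1)<1-\gamma$.

The union of the anchored clusters therefore contains all but at most $\xi n$ members of group $0$. For some choice of $L-T$ other groups, it contains at most $\xi n$ of their $bm$ members.

Given the cluster sizes, an exchangeable partition is obtained by permuting a fixed label vector uniformly. The union of any specified clusters is then a uniform subset of some fixed size $sn$. Such a subset is a Bernoulli($s$) subset conditioned on an event of probability at least $1/(n+1)$. Summing over the choices of clusters, groups and exceptional observations gives
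$$\pi(\text{compatible})\le2^{T+L}(n+1)\,e^{2n\mathcal H(\xi)}\max_ss^{am-\xi n}(1-s)^{bm-\xi n},$$
where $\mathcal H$ is the binary entropy and $\xi$ is small.

The right side is at most $\exp\{-mI_0+n\epsilon(\sigma)+o(n)\}$, where $\epsilon(\sigma)\to0$ as $\sigma\to0$. Choose $\sigma$ so that $L^2\{\epsilon(\sigma)+2\sigma\}<I_0-L\log L$. Then (12) is negligible compared with (11). □

### A.5 Proof of Theorem 3

Put $G=M_q/m_q$. By (4),
$$E\big[\exp\{\Lambda(\tilde K^2-q^2)+S_q(\tilde\theta,y)\}\mid y\big]=\frac{e^{-\Lambda q^2}M_q}{\sum_pe^{-\Lambda p^2}m_p}\le G . \tag{13}$$
Lemma 4 and balance give $E_\theta G^{1/4}\le e^{Cq\kappa+qA/2}\le e^{q\Lambda/8}$ if $C_0$ is large. Hence $G\le e^{q\Lambda}$, except with probability $e^{-q\Lambda/8}$.

When $G\le e^{q\Lambda}$, Markov's inequality and (13) give
$$\Pi(\tilde K>q\mid y)\le e^{q\Lambda-(2q+1)\Lambda}\le e^{-q\Lambda},$$
$$\Pi\{S_q(\tilde\theta,y)>3q^2\Lambda\mid y\}\le e^{q\Lambda+q^2\Lambda-3q^2\Lambda}\le e^{-q\Lambda}.$$
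By Lemma 3, $S_q(\theta,y)\le3q^2\Lambda$ as well, except with probability $e^{-q\Lambda}$. When both statistics are at most $3q^2\Lambda$, the triangle inequality gives $d_q(\theta,\tilde\theta)\le2q\sqrt{6\Lambda/n}\le5q\sqrt{\Lambda/n}$. □

### A.6 Proof of Theorem 4

Rescale so that $\min(\sigma,\tilde\sigma)=1$. Write $\sigma^2=1+v_0^2$, $\tilde\sigma^2=1+v_1^2$ and $v=\max(v_0,v_1)$, so that one of $v_0,v_1$ is zero. With $Z$ standard normal, define
$$\langle f\rangle_0=\frac1n\sum_iEf(\mu_i+v_0Z,x_i),\qquad \langle f\rangle_1=\frac1n\sum_iEf(\tilde\mu_i+v_1Z,x_i).$$

**Test functions.** Let $\psi$ be the characteristic function of a fixed smooth even density supported in $[-1,1]$. Put $h=1-\psi$ and $h_*(a)=a\psi(a)^2$. Both $\psi$ and $h_*$ are Schwartz functions with compactly supported Fourier transforms, and
$$c(a^2\wedge1)\le h(a)\le2(a^2\wedge1),\qquad h(a)+|h_*(a)|\ge c(|a|\wedge1).$$

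Let $f(w,x)=\chi(x)\prod_jf_j(w-x^\top b_j)$, with at most $2q$ factors $f_j\in\{h,h_*\}$, where $\chi$ is the indicator of an intersection of at most $q$ closed half-spaces. We claim that
$$|\langle f\rangle_0-\langle f\rangle_1|\le Cd, \tag{14}$$
with $C$ depending only on $q$.

By expanding $h=1-\psi$, we may assume that $f_j\in\{\psi,h_*\}$. The empty product is trivial. Otherwise, put $F(a)=\prod_{j\le l}f_j(a_j)$. Let $F^\flat$ be the Schwartz function whose Fourier transform is $\hat F(t)\exp\{(\sum_jt_j)^2/2\}$. Then $EF^\flat(a_1+Z,\dots,a_l+Z)=F(a)$. Thus $\langle f\rangle_0-\langle f\rangle_1$ is the integral of $\chi(x)F^\flat(y-x^\top b_1,\dots,y-x^\top b_l)$ with respect to $F_\theta-F_{\tilde\theta}$. Now
$$F^\flat(a)=\int\mathbf 1\{a_j\ge z_j\text{ for all }j\}\,\partial_1\cdots\partial_lF^\flat(z)\,dz .$$
The integrand is therefore a signed mixture of indicators of intersections of at most $3q$ half-spaces, with bounded total variation. This proves (14).

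We also need the bound
$$E\prod_{j\le p}h(a_j+wZ)\ge c\prod_{j\le p}\{(a_j^2+w^2)\wedge1\},\qquad p\le q,\quad w\ge0 . \tag{15}$$
It is immediate if $w=0$. If $w>0$ and $a^2+w^2=1$, the density of $a+wZ$ is at most one on $[-1/4,1/4]$, as one checks separately for $w\ge1/2$ and $w<1/2$. So, with probability at least $1/2$, every $|a_j+wZ|$ is at least $(a_j^2+w^2)^{1/2}/(4q)$. This gives (15).

**Part (a).** Let
$$f^0(w,x)=\prod_{j\le q}h(w-x^\top\beta_j),\qquad f^1(w,x)=\prod_{j\le\tilde K}h(w-x^\top\tilde\beta_j).$$
If $v_0=0$ then $\langle f^0\rangle_0=0$, and if $v_1=0$ then $\langle f^1\rangle_1=0$. By (14),
$$\langle f^0\rangle_1\le Cd\ \text{ if }v_0=0,\qquad \langle f^1\rangle_0\le Cd\ \text{ if }v_1=0 . \tag{16}$$
In both cases (15) gives $(v^2\wedge1)^q\le Cd$. This is the bound on the scale.

Next, $\langle f^1\rangle_1\le Cv^2$, because one factor in each term is $h(v_1Z)$. By (15) and Jensen's inequality, $\langle f^1\rangle_0\ge c\Delta^{2q}$, where $\Delta=\Delta(\tilde\beta_1,\dots,\tilde\beta_{\tilde K})$. Hence $\Delta^{2q}\le C(d+v^2)\le Cd^{1/q}$.

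**Part (b).** Constants may now depend on $\alpha$ and $\lambda$, and we may assume $\sigma\le2$.

*Matching the clusters.* By (i) and (iii), at least $\alpha n/2$ members of true cluster $l$ satisfy $|x_i^\top(\beta_l-\tilde\beta_j)|\ge\lambda\|\beta_l-\tilde\beta_j\|_X$ for all $j$. Thus
$$\Delta\ge\frac\alpha2\min_j\big(\lambda\|\beta_l-\tilde\beta_j\|_X/\sigma\wedge1\big).$$
For small $d$, each $\beta_l$ is therefore within $\lambda\sigma/4$ of some $\tilde\beta_j$. By (ii), different $l$ require different $j$. Hence $\tilde K=q$, and we relabel so that $\tilde\beta_l$ corresponds to $\beta_l$. The $\tilde\beta_j$ are then at least $\lambda\sigma/2$ apart.

*The variance.* Take either of the families $\{\beta_j\}$ and $\{\tilde\beta_j\}$. By (iii) and $\alpha\le1/q$, its $q$ values at $x_i$ are pairwise at least $\lambda^2/2$ apart for all but $n/8$ indices. At such an index, any real number is at distance less than $\lambda^2/4$ from at most one of them. So (15) and (16) now give $v^2\le Cd$.

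*The coefficients.* Fix $l$, and take
$$f(w,x)=\Big[h(w-x^\top\tilde\beta_l)+\operatorname{sgn}\{x^\top(\beta_l-\tilde\beta_l)\}\,h_*(w-x^\top\tilde\beta_l)\Big]\prod_{j\ne l}h(w-x^\top\beta_j)\,h(w-x^\top\tilde\beta_j).$$
The sign is a difference of two half-space indicators, so (14) applies. The second derivative of $f$ in $w$ is bounded, so removing $v_0Z$ and $v_1Z$ changes the two averages by $O(v^2)=O(d)$.

Now $f(\tilde\mu_i,x_i)=0$ for every $i$, and $f(\mu_i,x_i)=0$ outside true cluster $l$. Inside that cluster, $f(\mu_i,x_i)\ge0$. Apply (iii) to the $2q-1$ differences between $\beta_l$ and the other coefficient vectors. It shows that $f(\mu_i,x_i)\ge c\|\beta_l-\tilde\beta_l\|_X$ for at least $\alpha n/2$ indices. Therefore $\|\beta_l-\tilde\beta_l\|_X\le Cd$.

*The sizes.* Put $h_\xi=\inf_{|a|\ge\xi}h(a)>0$, and take
$$f(w,x)=\prod_{j\ne l}\frac{h(w-x^\top\beta_j)}{\max\{h(x^\top(\beta_l-\beta_j)),h_\xi\}} .$$
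The reciprocal of each denominator is a function of one linear form in $x$, with an integrable derivative. It is thus a constant plus a finite signed mixture of half-space indicators, and (14) holds with a constant $C_\xi$.

We have $f(x_i^\top\beta_j,x_i)=\omega_i\mathbf 1\{j=l\}$, where $0\le\omega_i\le1$, and $\omega_i=1$ for all but $N(\xi)$ indices. The first two derivatives of $f$ in $w$ are bounded by $C_\xi$. The bounds on $v^2$ and on the coefficients now give
$$\Big|\sum_i\omega_i\big(\mathbf 1\{r_i=l\}-\mathbf 1\{\tilde r_i=l\}\big)\Big|\le C_\xi\,nd .$$
Replacing every $\omega_i$ by one changes the sum by at most $N(\xi)$. □

### A.7 Proof of Theorem 6

Write $\ell=\log n$ and $\epsilon_n=\sqrt\zeta\,\ell$. We compare the actual problem with a *rounded* one, which has design $\bar X$ and responses $\bar y_i=\bar x_i^\top\beta_{r_i}+\sigma\varepsilon_i$. The errors and the prior on partitions are the same in both. Statements about the data below hold with probability tending to one.

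**The rounded posterior.** We have $|(x_i-\bar x_i)^\top b|\le C\zeta\|b\|_X$. For large $n$, the rounded problem is therefore $(\alpha,\lambda/2)$-regular. It also satisfies (8). By (i) and (iii), the true partition is among those allowed by the prior.

There are $J=O(n\zeta)$ strata, so $J\log(en/J)=o(\Lambda)$. By Lemma 2(b) and Theorems 3 and 4, the rounded posterior gives probability at least $1-2e^{-q\Lambda}$ to $q$ clusters with coefficients within $C_2\epsilon_n$ of the truth, for some constant $C_2$.

**Least squares estimates.** An allowed partition has $O(\ell)$ clusters. The design matrix of each cluster has least singular value at least $\frac12\sqrt{n/\ell}$ in both problems. In particular, $D_r$ is the same in both.

If two matrices of full column rank have least singular values at least $a$ and differ by at most $e$ in operator norm, then their column projections differ by $O(e/a)$ and their pseudoinverses by $O(e/a^2)$ (Wedin 1973). Here $e=O(\zeta\sqrt n)$. Uniformly over allowed partitions, it follows that $\|H_r-\bar H_r\|=O(\zeta\sqrt\ell)$, and that the least squares coefficients of the two problems differ by $O(\zeta\ell)=o(\epsilon_n)$.

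By Lemma 5(b), in either problem and given any allowed $r$, the posterior mean squared distance between the coefficients and their least squares values is $O(\ell^2/n)=o(\epsilon_n^2)$.

Let $\mathcal B$ consist of the allowed partitions that do not have $q$ clusters, or whose rounded least squares coefficients are not within $(C_2+1)\epsilon_n$ of the truth under any labeling. For large $n$, the rounded posterior probability of $\mathcal B$ is then at most $4e^{-q\Lambda}$. It remains to show that $\Pi(\mathcal B\mid y)\to0$.

**Comparison of the Bayes factors.** In both problems, $RSS_r/\sigma^2$ is stochastically at least as large as $\chi^2_{n-D_r}$. We have $P(\chi^2_m\le am)\le(ea)^{m/2}$ for $0<a<1$. A union bound over at most $(C\ell)^n$ allowed partitions shows that all these residual sums of squares exceed $cn/\ell^2$.

Their square roots in the two problems differ by $O(\zeta\sqrt{n\ell})$. The one-cluster partition is allowed, so $|\log R_r-\log\bar R_r|=O(\zeta\ell^{3/2})$. By Lemma 5(a),
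$$\max_r|\log B_r-\log\bar B_r|=O(n\zeta\ell^{3/2})=o(\Lambda).$$
Hence $\Pi(\mathcal B\mid y)\le4e^{-q\Lambda+o(\Lambda)}\to0$. □
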